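# A short proof of four upper bounds for the stability number of a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Ujvári obtained four spectral upper bounds on the stability number of a graph with at least one edge, as counterparts of theorems of Wilf and Hoffman. His proofs use auxiliary semidefinite matrices, eigenvalue interlacing and a Schur complement. We show that three of the bounds follow by summing a single estimate for the rows of the eigenvalue equation. The remaining bound follows, also in its weighted form, by rotating an eigenvector through a right angle. Only Rayleigh's theorem and the Cauchy–Schwarz inequality are needed.

**Keywords:** stability number, spectral bound, Perron vector

## 1 Introduction

Hoffman [4] bounded the chromatic number of a graph from below by means of its two extreme eigenvalues. Wilf [9] bounded the clique number from below by means of the largest eigenvalue and its eigenvector. Starting from these theorems, Ujvári [8] found four upper bounds on the stability number. This paper gives a simpler proof of his result, which we state after introducing the notation.

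Let $G$ be a simple graph on the vertex set $\{1,\dots,n\}$, with adjacency matrix $A(G)$. A set of vertices is *stable* if it contains no edge, and $\alpha(G)$ is the largest size of a stable set. We write $\mathcal A$ for the set of real symmetric matrices $A$ with $|A|\le A(G)$ entrywise.

The smallest and largest eigenvalues of a real symmetric matrix $M$ are denoted by $\lambda_M$ and $\Lambda_M$. Rayleigh's theorem says that

$$\lambda_M\le w^TMw\le\Lambda_M\qquad\text{whenever } w^Tw=1 .$$

For $M=A(G)$ we simply write $\lambda$ and $\Lambda$. Fix any vector $u$ with

$$u\ge0,\qquad u^Tu=1,\qquad A(G)u=\Lambda u$$

(one exists by the Perron–Frobenius theorem), and put $\Sigma:=(u_1+\dots+u_n)^2$. The bounds treated in Sections 2–4 of [8] are

$$
\begin{aligned}
\iota_1(G)&:=n-\frac{\Lambda}{\Sigma-\Lambda},\\
\iota_2(G)&:=n-1-\Lambda-\lambda,\\
\iota_3(G)&:=\frac12\Big(n-\Lambda+\sqrt{(n-\Lambda)^2+4\Lambda(n-1-\Lambda)}\Big),\\
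\iota_4(G)&:=n-1+\frac{\Sigma}{2}-\Lambda .
\end{aligned}
$$

The main result of [8] is that every graph $G$ with at least one edge satisfies

$$\alpha(G)\le\iota_1(G),\ \iota_2(G),\ \iota_3(G),\ \iota_4(G).\tag{1}$$

The assumption of an edge is tacit in [8], but it is needed. For an edgeless graph we have $\alpha=\iota_1=\iota_3=n$, while $\iota_2=n-1$, and $\iota_4=n-\frac12$ if $u$ is a coordinate vector. Connectivity is not assumed, and $u$ may have zero coordinates.

We prove the first inequality of (1) in Section 2, the second in Section 3, and the last two in Section 4. The earlier results recalled in these sections serve for comparison and credit, and none of them is used in the proofs.

Throughout, $G$ has at least one edge, $S$ is a maximum stable set, and $R$ is the set of remaining vertices. We put

$$s:=|S|=\alpha(G),\qquad r:=|R|=n-s .$$

Thus $s,r\ge1$ and $\Lambda>0$.

## 2 The bound of Wilf's type

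This section contains the row estimate from which $\iota_1$, $\iota_3$ and $\iota_4$ will all be read off.

Two routes to $\iota_1(G)$ are indicated in [8]. One compares $G$ with a complete multipartite graph by means of a positive semidefinite matrix. The other uses Wilf's theorem [9] that the clique number is at least $\Sigma/(\Sigma-\Lambda)$, which rests on the Motzkin–Straus theorem [6].

We instead sum the eigenvalue equation over $S$ and over $R$. This is a standard device for studying Perron vectors; see e.g. Section 3 of [1]. Let

$$a:=\sum_{i\in S}u_i,\qquad b:=\sum_{i\in R}u_i,\qquad q:=\sum_{i\in R}u_i^2,$$

so that $\Sigma=(a+b)^2$.

**LEMMA 2.1.** *We have*

$$\Lambda u_i\le b\quad(i\in S),\qquad\quad \Lambda u_i\le a+b-u_i\quad(i\in R),\tag{2}$$

*and consequently*

$$\Lambda\le 2ab+b^2-q.\tag{3}$$

*Proof.* The number $\Lambda u_i$ is the sum of the nonnegative numbers $u_j$ over the neighbours $j$ of $i$. These neighbours differ from $i$, and they lie in $R$ if $i\in S$. This gives (2). Multiplying the $i$-th inequality by $u_i$ and summing over all $i$ gives (3). $\square$

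**THEOREM 2.1.** *If $G$ has an edge, then $\Sigma>\Lambda$ and $\alpha(G)\le\iota_1(G)$.*

*Proof.* By (3), and by the Cauchy–Schwarz inequality for the $r+1$ numbers $a$ and $u_i$ $(i\in R)$,

$$\Sigma-\Lambda\ \ge\ a^2+q\ \ge\ \frac{\Sigma}{r+1}\ >\ 0 .$$

Hence $n-s=r\ge\Lambda/(\Sigma-\Lambda)$. $\square$

Applying Cauchy–Schwarz to the weights of colour classes, here $S$ and $r$ singletons, is a classical step. It takes the place of the semidefinite matrix in [8].

## 3 The bound of Hoffman's type

In this section we obtain $\iota_2(G)$ from one test vector. We include the extension to all matrices in $\mathcal A$ that is noted in [8].

The proof in [8] follows a proof of Hoffman's theorem (see Problem 11.21 in [5]). It conjugates the matrix by a block orthogonal matrix, extracts a $2\times2$ submatrix, identifies its largest eigenvalue, and applies diagonal dominance and interlacing. The bound can also be deduced from Aronszajn's inequality (see [7]), which gives $\Lambda_M+\lambda_M\le\Lambda_{M_{11}}+\Lambda_{M_{22}}$ for a symmetric matrix $M$ partitioned with two diagonal blocks $M_{11},M_{22}$.

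We keep only one idea from the interlacing proofs, which is to work in the plane spanned by the two parts of an eigenvector. It appears in Haemers [3] and Fiol [2], and implicitly in [8].

**THEOREM 3.1.** *If $G$ has an edge, then*

$$\alpha(G)\le n-1-\Lambda_A-\lambda_A\qquad\text{for every }A\in\mathcal A .$$

*In particular, $\alpha(G)\le\iota_2(G)$.*

*Proof.* Write a unit eigenvector for $\Lambda_A$ as $v=\xi x+\eta y$, where $x$ and $y$ are unit vectors supported in $S$ and $R$, respectively, and $\xi^2+\eta^2=1$. (If $v$ vanishes on one of the two sets, take any unit vector supported there, with coefficient zero.) Then $w:=\eta x-\xi y$ is also a unit vector. The mixed terms of $v^TAv$ and $w^TAw$ cancel, so

$$\Lambda_A+\lambda_A\ \le\ v^TAv+w^TAw\ =\ x^TAx+y^TAy .$$

Here $x^TAx=0$, since $S$ is stable. By the Cauchy–Schwarz inequality,

$$y^TAy\le\sum_{i\ne j}|y_i||y_j|=\Big(\sum_{i\in R}|y_i|\Big)^2-1\le r-1 .$$

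Thus $\Lambda_A+\lambda_A\le n-s-1$. $\square$

## 4 The two variants

We now return to Lemma 2.1 for the last two bounds.

In [8] both are reached by enlarging $G$ to the complete split graph, in which $R$ is a clique completely joined to $S$, and using the monotonicity of the largest eigenvalue. For $\iota_3(G)$, the largest eigenvalue of that graph is computed through a Schur complement. (The familiar $2\times2$ quotient matrix would also give it.) For $\iota_4(G)$, the graph is split into a clique and a complete bipartite graph, and the latter is estimated by a semidefinite matrix. With (2) and (3) at hand, no second graph is needed.

**THEOREM 4.1.** *If $G$ has an edge, then $\alpha(G)\le\iota_3(G)$.*

*Proof.* Summing (2) over $S$ and over $R$, now without weights, gives

$$\Lambda a\le sb,\qquad(\Lambda+1-r)\,b\le ra .$$

The first inequality forces $b>0$, since $\Lambda>0$ and $a+b>0$. Together they give $\Lambda(\Lambda+1-r)b\le r\Lambda a\le rsb$, so $\Lambda(\Lambda+1-r)\le rs$. With $r=n-s$ this reads

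$$s^2-(n-\Lambda)s-\Lambda(n-1-\Lambda)\le0 .$$

Hence $s$ is at most the larger root of this quadratic, which is $\iota_3(G)$. $\square$

**THEOREM 4.2.** *If $G$ has an edge, then $\alpha(G)\le\iota_4(G)$.*

*Proof.* We have $2ab\le\Sigma/2$ and $q\le1$, and $b^2\le rq$ by the Cauchy–Schwarz inequality. So (3) gives

$$\Lambda\le\frac\Sigma2+(r-1)q\le\frac\Sigma2+n-s-1 .\qquad\square$$

This completes the proof of (1). Since $\Sigma\le n$, the versions of $\iota_1$ and $\iota_4$ with $n$ in place of $\Sigma$ (Propositions 2.2 and 4.2 of [8]) follow as well.

One might hope to deduce Theorem 4.2 from Theorem 3.1, as it is conjectured in [8] that $\iota_2(G)\le\iota_4(G)$, or equivalently that $-\lambda\le\Sigma/2$. This fails for the disjoint union of $K_5$ and $K_{3,3}$. There $n=11$ and $\lambda=-3$, and the eigenvalue $\Lambda=4$ is simple. The vector $u$ is constant on $K_5$ and zero elsewhere, so $\Sigma=5$ and

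$$\iota_4(G)=\frac{17}{2}<9=\iota_2(G).$$

## 5 Conclusion

We have reproved Ujvári's four bounds for every graph with an edge and every admissible choice of $u$. Three of them come from the row estimate (2): its plain sums give $\iota_3$, and its sum weighted by $u$ gives $\iota_1$ and $\iota_4$. The bound $\iota_2$ and its weighted form come from one application of Rayleigh's theorem. Comparison graphs, semidefinite matrices, Gershgorin's theorem, interlacing, Schur complements and the Motzkin–Straus theorem are all avoided.
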